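# Prescribing the small ball probabilities of a functional variable by a change of metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform rates for kNN regression with a functional covariate rely on a factorization of the small ball probabilities. We determine when it can be obtained on the whole support by changing the metric without changing the topology. For every atomless law on a separable metrizable space, Wiener measure included, all balls of small radius $\varepsilon$ can be given exactly the probability $\phi(\varepsilon)$, where $\phi$ is any prescribed positive $C^1$ function with $\varepsilon\phi'(\varepsilon)/\phi(\varepsilon)\to\infty$. A regularly varying $\phi$ can be obtained for such a law if and only if its support has finite covering dimension.

*Keywords:* Functional data analysis; kNN regression; Small ball probability; Covering dimension

## 1. Introduction

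The behaviour of a local smoother with a functional covariate $\mathbf X$ is governed by the small ball probabilities $P(d(\mathbf X,\chi)\le\varepsilon)$. It is customary to assume that they factorize asymptotically as $f(\chi)\phi(\varepsilon)$ (see for instance Gasser et al. (1998)). The uniform kNN rates of Kudraszow and Vieu (2013) rest on a strong form of this assumption: the factorization is uniform over a set of centres, its remainder is polynomial, and $\phi$ is regularly varying. If the estimate is to be evaluated at the sample points, as proposed after their Corollary 4, this set must also carry the whole law of $\mathbf X$. These authors stress that such conditions depend on $d$, which the statistician is free to choose. This raises a question. For which laws, and which functions $\phi$, can the conditions be met by a choice of $d$ that keeps the topology of the data?

For standard norms the known results are mostly negative (see Delaigle and Hall (2010) and Azaïs and Fort (2013), and Bongiorno and Goia (2017) for weakened factorizations). Projection semi-metrics restore the factorization (Ferraty and Vieu, 2006, Chapter 13), but they identify distinct curves. In metric geometry, Macías and Segovia (1979) showed that an atomless doubling measure gives balls a mass comparable to a power of the radius after a change of metric. The results of Luukkainen (1998) and Volberg and Konyagin (1987) give a doubling measure on every finite dimensional compact space, when both the metric and the measure may be chosen. Measures for which the mass of a ball is exactly independent of its centre were studied by Christensen (1970). They are very rigid in Euclidean space, where their supports are analytic varieties (Kirchheim and Preiss, 2002). Aldous et al. (2025) ask which laws arise for the distance between two random points, the space being free.

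In this paper the space, its topology and the law are all given, and no doubling or moment condition is assumed. We show that, if the law has no atom, the distribution of $d(\mathbf X,\chi)$ can be prescribed exactly, and simultaneously for all $\chi$ in the support (see Theorem 1 in Section 3). Near zero, any smooth $\phi$ whose local index $\varepsilon\phi'(\varepsilon)/\phi(\varepsilon)$ tends to infinity is allowed, however slowly it does so. Regular variation is possible exactly when the support has finite covering dimension (see Theorem 2). The proofs are in Section 4. Section 5 gives consequences for the bias and the consistency of the kNN estimate.

## 2. The framework

### 2.1. General notations

Let $\mathbf X$ take values in a separable metrizable space $S$, with law $\mu$. Replacing $S$ by the support of $\mu$, we assume throughout that every nonempty open set has positive probability. A metric $d$ is *compatible* if it induces the topology of $S$. For such a metric we write
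$$\varphi_\chi(\varepsilon)=P(d(\mathbf X,\chi)\le\varepsilon).$$
The covering dimension of $S$ is denoted by $\dim S$. The *local index* of a positive $C^1$ function $\phi$ is $\iota(\varepsilon)=\varepsilon\phi'(\varepsilon)/\phi(\varepsilon)$.

### 2.2. The model and the estimate

Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)$, independent of that pair. For a Borel link $L$, put $m_L(\chi)=E[L(Y)\mid\mathbf X=\chi]$. If $H_{n,k}(\chi)$ is the $k$th smallest of the distances $d(\chi,\mathbf X_i)$, the kNN estimate with kernel $K$ is
$$\widehat m(\chi)=\sum_{i=1}^nW_i(\chi)L(Y_i),\qquad W_i(\chi)=\frac{K(d(\chi,\mathbf X_i)/H_{n,k}(\chi))}{\sum_jK(d(\chi,\mathbf X_j)/H_{n,k}(\chi))}.$$

## 3. Exact factorization

### 3.1. The hypotheses

We consider conditions (H1), (H5a) and (H5c) of Kudraszow and Vieu (2013), imposed on the whole of $S$.

**(H1)** Each $\varphi_\chi$ is continuous near $0$, with $\varphi_\chi(0)=0$. There are $b>0$, a positive function $f$ and a function $\phi$ tending to $0$ at $0$ such that
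$$\sup_{\chi\in S}|\varphi_\chi(\varepsilon)/\phi(\varepsilon)-f(\chi)|=O(\varepsilon^b)\quad\text{as }\varepsilon\to0.$$

**(H2)** There is $\alpha\in[0,\infty)$ such that $\phi(u\varepsilon)/\phi(\varepsilon)\to u^\alpha$ as $\varepsilon\to0$, for all $u\in(0,1]$.

### 3.2. Main results

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $\mu$ has no atom, and let $\phi$ be an increasing $C^1$ bijection from an interval $(0,r]$ onto $(0,1]$. Assume one of the following:*

*(a) $\dim S\le q$ and $\iota\ge C_0(q+1)^2$ on $(0,r]$, for some integer $q\ge0$;*

*(b) $\iota\ge C_0$ on $(0,r]$, and $\iota(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Then there is a compatible metric $d$ such that*
$$\varphi_\chi(\varepsilon)=\phi(\varepsilon)\qquad\text{for all }\chi\in S\text{ and all }\varepsilon\in(0,r].\tag{3.1}$$

**Theorem 2.** *(i) Some compatible metric satisfies* (H1) *if and only if $\mu$ has no atom.*

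*(ii) Some compatible metric satisfies* (H1) *and* (H2) *if and only if $\mu$ has no atom and $\dim S<\infty$. In that case necessarily $\alpha\ge\dim S$, and every $\alpha\ge C_0(\dim S+1)^2$ is attained with $\varphi_\chi(\varepsilon)=\varepsilon^\alpha$ on $[0,1]$.*

*(iii) Let $\phi$ be positive and $C^1$ to the right of $0$, and suppose that $\iota$ has a limit in $[0,\infty]$ at $0$. This limit is infinite if and only if, for every $S$ and every atomless $\mu$, some compatible metric gives $\varphi_\chi=\phi$ near $0$ for all $\chi\in S$.*

### 3.3. Comments on the results

*On the two types of processes.* The literature distinguishes fractal processes, with $\phi(\varepsilon)=\varepsilon^\gamma$, from exponential-type processes, with $\phi(\varepsilon)=\varepsilon^\gamma\exp(-c/\varepsilon^\beta)$. By Theorem 2, every atomless variable is exactly of exponential type for a suitable compatible metric, whatever $\gamma\ge0$ and $c,\beta>0$ are. Being fractal for some compatible metric is a topological property of the support.

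For example, uniform convergence of Brownian paths can be metrized so that every ball of small radius $\varepsilon$ has probability exactly $\varepsilon^{\log\log(1/\varepsilon)}$. No power of $\varepsilon$ is possible. Even for the uniform law on $[0,1]$ the statement has content, since it removes the effect of the endpoints.

*On the hypotheses.* If $\varphi_\chi(\varepsilon)=\varepsilon^\alpha$, a packing argument shows that the $\varepsilon$-entropy of $S$ is $\alpha\log(1/\varepsilon)+O(1)$. Hence all the design conditions (H1), (H5) and (H6) of Kudraszow and Vieu (2013) hold on the whole support.

Every law is also carried by a zero-dimensional Borel set, obtained by removing the boundaries of a countable base of balls with null boundaries. On that set, Theorem 1(a) applies to any atomless law with $q=0$.

*On the metric.* It depends on the law of $\mathbf X$. It is totally bounded, as (3.1) forces, and so it is complete only when $S$ is compact. Lipschitz conditions on $m_L$ must be read in the new metric. There is therefore no conflict with the slow minimax rates known for a fixed norm (Mas, 2012).

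## 4. Proofs

The letters $C,c$ denote positive absolute constants that may change from line to line. We use three classical facts of dimension theory (Hurewicz and Wallman, 1941):

- A separable metrizable space is dense in a compact metrizable space of the same dimension.
- A $q$-dimensional simplicial complex is embedded in $\mathbb R^N$, $N\ge2q+1$, when its vertices are in general position.
- Covering dimension is at most Hausdorff dimension (Szpilrajn's theorem).

The extension of an atomless $\mu$ to a compactification has full support and no atom, and (3.1) is preserved on restricting the metric to $S$. So in Sections 4.1–4.4 we assume that $S$ is compact and $\mu$ is atomless.

We first place $S$ in a box whose dimension, seen at a given scale, grows as slowly as we wish. We then solve a randomized version of the problem, and remove the randomization by an iteration. The first step combines general position with mass relocation in the spirit of Oxtoby and Ulam (1941). The last is inspired by the purification of Dvoretzky et al. (1951) and by the scheme of ever faster oscillations of Nash (1954).

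### 4.1. An embedding lemma

Let $0=l_1=l_2=l_3\le l_4\le\cdots$ be a finite or infinite sequence of integers with $l_{i+1}\ge2l_i+1$ whenever $l_{i+1}>0$. Give $\Omega=\prod_i[0,2^{-l_i}]$ the supremum distance $|x-y|$ and the uniform probability $\mathrm{Leb}$. For real $t\le0$ put
$$N_t=\#\{i:l_i\le-t\},\qquad v_t=\prod_i\min(1,2^{t+l_i}).$$
Then
$$3\le N_t\le N_s\le N_t+1+\log_2\frac{1-s}{1-t}\qquad(s\le t\le0).\tag{4.1}$$
For an integer $t\le0$, a *cube of level $t$* is a product of closed dyadic intervals of lengths $\min(2^t,2^{-l_i})$. Its volume is $v_t$.

**Lemma 3.** *There is a topological embedding of $S$ in such a box for which the image of $\mu$ satisfies*
$$\mu\le2\,\mathrm{Leb},\qquad \mu(Q)\ge2^{-N_t-2}v_t\ \text{ for every cube $Q$ of level $t$ with }\mu(Q)>0.\tag{4.2}$$
*If $\dim S\le q$, one can take $\Omega=[0,1]^{2q+3}$. In general, one can require $l_i\ge l_i^0$ for $i\ge4$, where the positive numbers $l_i^0$ are prescribed.*

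**Proof.** Fix a compatible metric $d_0$. A *stage* consists of $N<\infty$ factors, an integer $\ell\le-l_N$, a union $P$ of cubes of level $\ell$, and a continuous map $F$ from $S$ into the interior of $P$ in $\mathbb R^N$, subject to two conditions.

**(S1)** For every cube $Q\subset P$ of level $\ell$, we have $\mu(F^{-1}(\operatorname{int}Q))>\mathrm{Leb}(Q)/2$ and $\mu(F^{-1}(Q))<2\,\mathrm{Leb}(Q)$.

**(S2)** For every cube $Q$ of level $t\ge\ell$, the ratio $\mathrm{Leb}(Q\cap P)/\mathrm{Leb}(Q)$ is zero or exceeds $2^{-N_t-1}$.

Start with $\ell=0$, $F$ constant, and $P=[0,1]^{2q+3}$ or $[0,1]^3$ according to the case. Given a stage and $\eta>0$, we build a stage $(\ell',P',F')$ with $\ell'<\ell$ such that
$$|F'-F|\le3\cdot2^\ell,\qquad |F'(x)-F'(y)|\le12\cdot2^{\ell'}\ \Rightarrow\ d_0(x,y)\le3\eta.\tag{4.3}$$
Missing coordinates are read as zero.

(a) *A polyhedron.* Take a finite cover by nonempty open sets $U_a$ of $d_0$-diameter at most $\eta$, with $\operatorname{diam}F(U_a)\le\delta$, where $\delta$ is small. In the finite dimensional case take it of multiplicity at most $q+1$.

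In the general case, call its multiplicity $q+1$ and append factors until $N\ge2q+3$. Choose their exponents $l_i>-\ell$ as large as required. Multiply $P$ and its cubes by the new factors, and give $F$ constant interior coordinates in them.

Since $\mu$ is atomless with full support, there is a Borel partition into sets $A_a\subset U_a$ of positive mass. Choose a cube $Q(a)\subset P$ of level $\ell$ that meets $F(U_a)$. For small $\delta$, (S1) gives
$$\tfrac12\mathrm{Leb}(Q)<\sum_{a:\,Q(a)=Q}\mu(A_a)<2\,\mathrm{Leb}(Q)$$
for each cube $Q$ of level $\ell$ in $P$. Cut each such $Q$ into open slabs $D_a$ with volumes proportional to these masses. Then $\mu(A_a)/\mathrm{Leb}(D_a)\in(1/2,2)$.

Choose, in general position, points $b_a\in D_a$ and points $p_a\in\operatorname{int}Q(a)$ within $\delta$ of $F(U_a)$. Realize the nerve of the cover on the vertices $p_a$, and add the edges $[p_a,b_a]$. This complex is embedded and has codimension at least two. For small $\delta$ it lies in $\operatorname{int}P$, the new coordinates being interior by convexity.

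Remove from $D_a$ all simplices not containing $b_a$. What remains is open, connected and of full volume. It therefore contains a compact connected set $Z_a\ni b_a$ of volume as close as we wish to that of $D_a$. Let $E_a$ be the union of $Z_a$ and the simplices containing $p_a$. It is compact and connected. If $E_a$ meets $E_{a'}$, their simplices have a common vertex $p_{a''}$, and $U_{a''}$ meets both $U_a$ and $U_{a'}$. Hence
$$E_a\cap E_{a'}\ne\emptyset\ \Rightarrow\ \operatorname{diam}(U_a\cup U_{a'})\le3\eta.\tag{4.4}$$

(b) *Classes of cubes.* Take $h<\min(\ell,-l_N)$ so negative that no cube of level $h$ meets two disjoint sets $E_a$, or two different sets $Z_a$. Let $\mathcal C_a$ be the class of cubes of level $h$ that meet $E_a$.

Distribute the other cubes of level $h$ in $P$ one at a time. Each is put in a single class, which must already contain a cube sharing a facet with it inside the same cube of level $\ell$. This exhausts $P$, because each of its cubes of level $\ell$ contains some $Z_a$.

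Each class is connected through facets, and two classes share a cube only if their sets $E_a$ meet. For $x\in U_a$, all of $\bigcup\mathcal C_a$ lies within $2\cdot2^\ell+3\delta\le3\cdot2^\ell$ of $F(x)$.

For an integer $g\le h-2$, let $O_a$ be the set of points at distance more than $2^g$ from $\mathbb R^N\setminus\bigcup\mathcal C_a$. This open set is connected. Indeed, within $O_a$ one can move to the centre of one's cube, and between the centres of cubes that share a facet.

The closure of $O_a$ is a union of cubes of level $g$ whose interiors lie in $O_a$. It contains the *core* of each cube of $\mathcal C_a$, obtained by removing a boundary layer of thickness $2^g$. For $g$ sufficiently negative, $E_a\subset O_a$. If $O_a$ and $O_{a'}$ contain points within $2^g$ of each other, the two classes share a cube.

Put $P'=\bigcup_a\overline{O_a}$ and $\ell'=g-4$. For $g$ sufficiently negative, (S2) holds for $P'$:

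- For $t\ge\ell$, the finitely many strict inequalities persist.
- For $h\le t<\ell$, the cores fill more than half of each cube contained in $P$.
- For $g<t<h$, the cores fill a fraction at least $2^{-N}=2^{-N_t}$ of each such cube.
- For $\ell'\le t\le g$, the ratio is $0$ or $1$.

(c) *The new map.* Assign each cube of level $\ell'$ in $P'$ to an index $a$ such that it lies in $\overline{O_a}$. In doing so, give to $a$ everything in the cores of the cubes of level $h$ that meet $Z_a$. The volume assigned to $a$ is then at least nearly $\mathrm{Leb}(D_a)$, while the total is at most $\sum_a\mathrm{Leb}(D_a)$. So we can arrange that $\mu(A_a)$ divided by this volume lies in $(1/2,2)$.

Split $A_a$ into pieces of equal mass, one for each cube $Q$ assigned to $a$. In each piece choose a compact set $C_Q$ of nearly full mass. Take pairwise disjoint closed neighbourhoods $C_Q^+\subset U_a$ of these sets. Take a partition of unity $(\psi_a)$ subordinate to the cover, with $\psi_a=1$ on the sets $C_Q^+$ assigned to $a$.

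Off the sets $C_Q^+$, put $F'=\sum_a\psi_ap_a$. On $C_Q^+$, let $F'$ be a path in $O_a$ from $p_a$ to the centre of $Q$, composed with a continuous $[0,1]$-valued function equal to $1$ on $C_Q$ and to $0$ off $\operatorname{int}C_Q^+$.

Then $F'$ is continuous, and (S1) holds if the mass outside the sets $C_Q$ is small enough. For every $x$ there is an $a$ with $x\in U_a$ and $F'(x)\in O_a$. Together with (4.4) and $12\cdot2^{\ell'}<2^g$, this gives (4.3).

(d) *The limit.* Iterate with $\eta\to0$. The maps converge uniformly, and the limit is within $6\cdot2^{\ell'}$ of each $F'$. It is therefore injective, by (4.3).

At each stage, spread the image measure uniformly over each cube of level $\ell$, assigning boundary points to one cube of $P$ containing them. This moves mass by at most $2^\ell$. The result has a density in $(1/2,2)$ on $P$, so by (S2) it satisfies (4.2) at all levels $t\ge\ell$. These measures converge weakly to the image of $\mu$. The upper bound passes to the limit. Boundaries of cubes are then null, so the lower bound passes to the limit too. □

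### 4.2. Randomized distances

We now regard $S$ as a subset of $\Omega$, and balls refer to $|\cdot|$. Put $\lambda(x,y)=\log_2|x-y|\in[-\infty,0]$. At each level, every point of $S$ lies in a cube of positive mass. Thus (4.1) and (4.2) give
$$2^{-C_uN_t}v_t\le\mu(B(x,2^{t-u}))\le2^{(2-u)N_t}v_t\qquad(x\in S,\ t\le0,\ u\in\mathbb R),\tag{4.5}$$
where $C_u$ depends only on $u$.

Choose an absolute integer $A_1$ such that $\mu(B(y,2^{t-A_1}))\le\frac14\mu(B(x,2^{t-2}))$ for all $x,y,t$. Picking first $y$ and then $z$ in $B(x,2^{t-2})$ yields the following fact.

**(T)** For each $x$ and $t\le0$, the pairs $(y,z)$ with $\lambda(x,y),\lambda(x,z),\lambda(y,z)\in(t-A_1,t-1]$ have measure at least $2^{-CN_t}v_t^2$.

Triangles allow us to correct the marginals of a symmetric function, as odd cycles do for the degrees of a weighted graph. For a bounded symmetric $s\ge0$, put
$$\tau[s](x)=\iint s(x,y)s(x,z)s(y,z)\,d\mu(y)\,d\mu(z).$$
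If $\tau[s]$ is bounded away from zero and $e$ is a bounded function on $S$, put $g=e/\tau[s]$ and
$$\Gamma[s,e](x,y)=s(x,y)\int s(x,z)s(y,z)\{g(x)+g(y)-g(z)\}\,d\mu(z).$$
This function is symmetric and vanishes where $s$ does. Exchanging $y$ and $z$ shows that
$$\int\Gamma[s,e](x,y)\,d\mu(y)=e(x).\tag{4.6}$$

For integers $p\ge1$, put $M_p(t)=2^{pN_{t-p}}$. By (4.1), for each integer $C\ge1$ there is an absolute $C'$ such that
$$M_p^C\le M_{Cp}\le M_p^{C'},\qquad M_p\big(t-C\log_2M_p(t)\big)\le M_p(t)^{C'}.\tag{4.7}$$
In particular, a bounded shift of $t$ changes $\log M_p(t)$ by a bounded factor, and changes $v_t$ by a factor at most $M_p(t)^{C'}$. We use this without further mention.

A *$p$-family* is a family of symmetric functions $G_t:S^2\to[0,1]$, $t\le0$, continuous and nondecreasing in $t$, with $G_0=1$, that satisfies the following conditions for all $t\le0$.

**(G1)** $G_t=0$ where $t\le R-w$, and $G_t=1$ where $t\ge R+w$. Here the *centre* $R\le0$ is a symmetric function, equal to $-\infty$ exactly on the diagonal, and the *width* $w$ is a positive number.

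**(G2)** $G_t$ is $M_p(t)2^{-t}$-Lipschitz in each variable.

**(G3)** The *marginal* $\Phi(t)=\int G_t(x,y)\,d\mu(y)$ does not depend on $x$.

**(G4)** $\tau[G_t-G_{t-\theta}]\ge\theta^3v_t^2/M_p(t)$ for $0<\theta\le1$.

One should think of $t\mapsto G_t(x,y)$ as the distribution function of a random logarithmic distance between $x$ and $y$.

**Lemma 4.** *There are absolute integers $A,p_0$ and a $p_0$-family with centre $\lambda$ and width $2A$. Its marginal $\Phi_0$ is locally Lipschitz and strictly increasing, and satisfies $\Phi_0'(t)\le CN_t\Phi_0(t)$ almost everywhere.*

**Proof.** Fix $t\le0$ and write $\Lambda=2^{N_t}$. Let $\psi(x,z)$ be $(1-2^{1-t}|x-z|)_+$ divided by its $\mu$-integral in $z$, and put
$$\kappa(x,y)=\int\frac{\psi(x,z)\psi(y,z)}{\int\psi(y',z)\,d\mu(y')}\,d\mu(z).$$
This function is symmetric, has integral one in $y$, and vanishes where $\lambda\ge t$. By (4.5), $v_t\kappa$ is at most $\Lambda^C$, is $\Lambda^C2^{-t}$-Lipschitz, and is at least $\Lambda^{-C}$ where $\lambda\le t-3$. Choose $\pi=\Lambda^{-C}v_t$ so that $\pi\kappa\le1/2$.

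Let $s$ and $\zeta$ be the following continuous piecewise linear functions of $\lambda$, with $A_2\ge A_1+5$ an integer.

- $s$ equals $1$ on $[t-3-A_1,t-4]$ and $0$ outside $[t-4-A_1,t-3]$.
- $\zeta$ equals $1$ for $\lambda\le t-A_2$ and $0$ for $\lambda\ge t-A_2+1$.

Put $e(x)=\int\zeta(1-\pi\kappa)\,d\mu(y)$. By (T), $\tau[s]\ge\Lambda^{-C}v_t^2$. By (4.5), $0\le e\le\Lambda^{3-A_2}v_t$. Thus $|\Gamma[s,e]|\le\Lambda^{C-A_2}s$, with $C$ independent of $A_2$. Fix $A_2$ so large that $|\Gamma[s,e]|\le\pi\kappa$.

Since $s\zeta=0$, the function
$$J=\pi\kappa+\zeta(1-\pi\kappa)-\Gamma[s,e]$$
takes values in $[0,1]$. It is symmetric and $\Lambda^C2^{-t}$-Lipschitz. It equals $1$ for $\lambda\le t-A_2$ and $0$ for $\lambda\ge t$. By (4.6), its integral in $y$ is the constant $\pi$.

Let $A=A_1+A_2$. For $j\ge1$, let $J_j,\pi_j$ be the objects just built for $t=-jA$, and let $J_0=1$, $\pi_0=1$. Then $J_{j+1}\le J_j$, and $J_j-J_{j+1}=1$ where $-(j+1)A<\lambda\le-jA-A_2$. With $t=-jA$, (T) and (4.5) give
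$$\tau[J_j-J_{j+1}]\ge\Lambda^{-C}v_t^2,\qquad 1<\pi_j/\pi_{j+1}\le\Lambda^C.$$
Define $\log\Phi_0$ by linear interpolation of the values $\log\pi_j$ at the points $-jA$. On $[-(j+1)A,-jA]$ put
$$G_t=J_{j+1}+\frac{\Phi_0(t)-\pi_{j+1}}{\pi_j-\pi_{j+1}}\,(J_j-J_{j+1}).$$
Conditions (G1)–(G3) and the bound on $\Phi_0'$ follow. The displayed coefficient has derivative at least $\pi_{j+1}/(A\pi_j)\ge\Lambda^{-C}$. Since $[t-\theta,t]$ has at least half its length in one interpolation interval, (G4) follows as well. □

### 4.3. Removing the randomization

Put $D=2A+1$, and enlarge $p_0$ so that $p_0\ge2D+4$. A symmetric function $F$ defined off the diagonal is *$p$-regular* if
$$|F(x,y)-F(x,z)|\le M_p(\lambda(x,y))\,\frac{|y-z|}{|x-y|}\qquad\text{whenever }|y-z|\le|x-y|/2.$$
A pair or triple of points is *at scale $t$* if all its values of $\lambda$ are within $D+1$ of $t$. The *discrepancy* of a law on $[0,1]$ or $[0,1]^3$ is its largest deviation from the uniform law over intervals or boxes.

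**Lemma 5.** *For $p\ge p_0$ there is a $Cp$-regular function $V$, with values in $[0,1]$, having the following property. For each $t\le0$, there is a finite partition of $S$, up to null sets, into cells of diameter at most $2^t/M_p(t)$. Let $x\in S$, and let $\mathbf Y,\mathbf Z$ be independent, with the laws of $\mathbf X$ conditioned on cells $Q,Q'$.*

*(i) If $(x,y)$ is at scale $t$ for some $y\in Q$, then $V(x,\mathbf Y)$ has discrepancy at most $1/M_p(t)$.*

*(ii) If $(x,y,z)$ is at scale $t$ for some $(y,z)\in Q\times Q'$, the same bound holds for $(V(x,\mathbf Y),V(x,\mathbf Z),V(\mathbf Y,\mathbf Z))$.*

**Proof.** It suffices to bound the discrepancies by $CM_p(t)^{-c}$, and then to replace $p$ by $Cp$.

(a) *Construction.* Put $s_0=0$, $T_j=\log_2M_p(s_j)$ and $s_{j+1}=s_j-T_j$. By (4.7), $T_j\le T_{j+1}\le CT_j$. Let $\mathcal Q_j$ be the set of cubes of level $s_{j+3}$ with positive mass, and put $\sigma_j=2^{s_{j+4}-5T_{j+4}}$.

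By (4.2), a cube $Q\in\mathcal Q_{j+1}$ carries at most a fraction $2^{-T_j}$ of the mass of its parent in $\mathcal Q_j$. Again by (4.2), the points of $Q$ within $\sigma_j$ of $\Omega\setminus Q$ carry at most a fraction $2^{-T_j}$ of the mass of $Q$.

Order the children of each parent. On a child $Q$, let $\bar u_j$ be the cumulative relative mass of the children up to and including $Q$, and put
$$u_j(x)=\bar u_j\min\{1,\operatorname{dist}(x,\Omega\setminus Q)/\sigma_j\}.$$
This defines a $1/\sigma_j$-Lipschitz function from $S$ to $[0,1]$.

Let $\mathbf Y$ be conditioned on a cube of $\mathcal Q_j$. For $i=j,j+1,j+2$, subtract from $\bar u_i(\mathbf Y)$ an independent uniform fraction of the relative mass of the child containing $\mathbf Y$. Successive conditioning shows that the resulting variables $U_j,U_{j+1},U_{j+2}$ are independent and uniform on $[0,1]$. Moreover,
$$E|u_i(\mathbf Y)-U_i|\le2\cdot2^{-T_j}.\tag{4.8}$$

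Let $\beta_j$ be the piecewise linear hat functions with knots $s_j$. Put
$$u(s,x)=1+\sum_j\beta_j(s)u_j(x),\qquad \nu(s)=\sum_j\beta_j(s)2^{c_1T_j},$$
where the absolute constant $c_1>0$ is so small that $c_1T_{j+2}\le T_j/4$. Define the phase
$$\vartheta(x,y)=\nu(\lambda)\,u(\lambda,x)\,u(\lambda,y),\qquad\lambda=\lambda(x,y),$$
and let $V$ be twice the distance from $\vartheta$ to the nearest integer.

Near $s=\lambda(x,y)$, the function $\nu$ and its slope are at most $M_p(\lambda)^C$. The functions $u_j$ that occur there have $1/\sigma_j\le M_p(\lambda)^C2^{-\lambda}$. Hence $V$ is $Cp$-regular.

(b) *Equidistribution.* Given $t$, take the largest $j$ with $s_j\ge\min(0,t+D+2)$, and use the partition $\mathcal Q_j$. We have $s_{j+2}\le t-D-2$. So the cells have the required diameter, and $\log_2M_p(t)\le CT_j$.

Consider (ii). Throughout $Q\times Q'$, the three values of $\lambda$ lie in $[s_{j+2},s_j]$ and vary by at most $C2^{-T_j}$. On this interval $\nu$ and its slope are at most $2^{T_j/4}$. Freeze the three values of $\lambda$, and use (4.8) for both $\mathbf Y$ and $\mathbf Z$. With an $L^1$ error at most $C2^{-T_j/2}$, the three phases become
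$$(a_1\xi,\ a_2\xi',\ a_3\omega\omega').$$
Here the $a_i\ge2^{c_1T_j}$ are constants, and $(\xi,\omega)$ is independent of $(\xi',\omega')$. Each of the four variables is $1$ plus a convex combination of two independent uniform variables. Its density is therefore bounded by $2$ and has total variation at most $4$.

Consider the Fourier coefficient of this triple at $h\in\mathbb Z^3\setminus\{0\}$. If $h_3=0$, integration by parts bounds it by $C2^{-c_1T_j}$. If $h_3\ne0$, conditioning on $\omega$ and $\omega'$ puts it in the form
$$\iint f_1(a)f_2(b)e^{2\pi ih_3a_3ab}\,da\,db,\qquad\|f_1\|_2,\|f_2\|_2\le\sqrt2.$$
By the Cauchy–Schwarz inequality and Plancherel's identity, this is at most $2a_3^{-1/2}$ in modulus. The Fourier coefficients of the true phases are thus at most $C|h|_\infty2^{-c_1T_j/2}$ in modulus.

The Erdős–Turán–Koksma inequality for measures (Niederreiter and Philipp, 1973) bounds the discrepancy modulo one, for every integer $H\ge1$, by
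$$C\Big(H^{-1}+\sum_{0<|h|_\infty\le H}|\text{Fourier coefficient at }h|\Big).$$
Taking $H=\lceil2^{c_1T_j/10}\rceil$ gives $C2^{-cT_j}\le CM_p(t)^{-c}$. Passing from the phases to $V$ costs a factor at most $8$. The proof of (i) is the same with only the first phase. □

We extend a marginal $\Phi$ to $t>0$ by $\Phi(t)=2-\Phi(-t)$. From now on $\xi$ is uniform on $[-1,1]$.

**Lemma 6.** *There is an absolute integer $C_1\ge2$ with the following property. Let $p\ge p_0$ and $w'=2^{-p}$. Let $G$ be a $p$-family with centre $R$, width $w$ and marginal $\Phi$, such that $|R-\lambda|+w+w'\le D$ off the diagonal. Then there is a $C_1p$-family with width $w'$ and marginal $t\mapsto E\,\Phi(t+w'\xi)$, whose centre $R'$ is $C_1p$-regular and satisfies $|R'-R|\le w$.*

**Proof.** Write $M=M_p(t)$, and note that $1/w'\le M$. Take $V$ from Lemma 5 with $p'=C_2p$ in place of $p$. The absolute integer $C_2$ will be fixed in part (b).

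(a) *The new centre.* Off the diagonal, define
$$\frac1\delta=\int_0^1M_{p'}(\lambda-D-2-u)\,du,\qquad R'=-\int_{-\infty}^0\min\Big\{1,\frac{(G_t-(1-\delta)V)_+}{\delta}\Big\}\,dt.$$
The last integrand is nondecreasing in $t$. It is $0$ where $G_t=0$ and $1$ where $G_t=1$. Hence $R'\le0$, $|R'-R|\le w$, and
$$V\le G_t-\delta\ \Rightarrow\ R'\le t,\qquad\qquad V>G_t+\delta\ \Rightarrow\ R'>t.\tag{4.9}$$
When $y$ moves by at most $|x-y|/2$, the integrand changes only for $|t-\lambda|\le D+1$. By (G2) and the regularity of $V$ and $1/\delta$, the function $R'$ is $Cp'$-regular.

Put $\Delta_x(t)=\mu\{y:R'(x,y)\le t\}-\Phi(t)$. We claim that, for $t\le0$ and $0<\theta\le1$,
$$|\Delta_x(t)|\le\frac{M^Cv_t}{M_{p'}(t)},\qquad\big|\tau[1_{\{t-\theta<R'\le t\}}]-\tau[G_t-G_{t-\theta}]\big|\le\frac{M^Cv_t^2}{M_{p'}(t)},\tag{4.10}$$
with $C$ independent of $C_2$.

Indeed, for pairs not at scale $t$ we have $1_{\{R'\le t\}}=G_t$, and both $1_{\{t-\theta<R'\le t\}}$ and $G_t-G_{t-\theta}$ vanish. So only the cells, or pairs of cells, covered by Lemma 5 contribute. These cells lie in $B(x,2^{t+D+2})$, which has mass at most $M^Cv_t$.

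On these cells $\delta\le1/M_{p'}(t)$, while $G_t$ and $G_{t-\theta}$ vary by at most $M^C/M_{p'}(t)$. By (4.9), each event concerned lies between two events on the values of $V$, given by fixed intervals or boxes. Their side lengths are within $M^C/M_{p'}(t)$ of the corresponding values of $G_t$, or of $G_t-G_{t-\theta}$. Lemma 5 and summation over the cells give (4.10).

(b) *Correcting the marginal.* Given an absolute constant $\gamma$, we can take $C_2$ so large that the bounds in (4.10) are at most $M^{-\gamma}v_t$ and $M^{-\gamma}v_t^2$. We can also ensure that this remains true when their argument is moved by at most $1$ within $(-\infty,0]$.

For fixed $(x,y)$ and $t\le0$, let
$$\bar G_t=P(-|R'+w'\xi|\le t).$$
This distribution function is carried by $[R'-w',\min(0,R'+w')]$. On that interval its slope is at least $1/(2w')\ge2$.

Since $\Delta_x(0)=0$, we can extend $\Delta_x$ to an odd function. Then
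$$e_t(x):=\int\bar G_t(x,y)\,d\mu(y)-E\,\Phi(t+w'\xi)=\frac1{2w'}\int_{t-w'}^{t+w'}\Delta_x(u)\,du.$$
Thus $e_0=0$, and both $|e_t|$ and $|\partial_te_t|$ are at most $M^{1-\gamma}v_t$. Derivatives in $t$ are understood almost everywhere, all the functions being locally Lipschitz in $t$.

Put $s_t=\min\{1,2(1-|t-R'|/w')_+\}$. By (G4) and (4.10), for $\gamma$ large enough,
$$\tau[s_t]\ge\tau[1_{\{t-w'/2<R'\le t\}}]\ge M^{-C}v_t^2.\tag{4.11}$$
Moreover $|\partial_ts_t|\le2M$, and $s_t(x,\cdot)$ is supported in $B(x,2^{t+D})$. Hence $|\partial_t\tau[s_t]|\le M^Cv_t^2$. The formula defining $\Gamma$ now gives
$$|\partial_t\Gamma[s_t,e_t]|\le M^{C-\gamma},$$
with $C$ independent of $\gamma$ and $C_2$. This estimate does not involve the spatial Lipschitz constant of $R'$, which is why the choice of constants is not circular. Fix $\gamma$, and then $C_2$, so that the bound is at most $1$. Define
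$$G_t'=\bar G_t-\Gamma[s_t,e_t].$$

(c) *Checking (G1)–(G4).* The correction vanishes at $t=0$ and wherever $|t-R'|\ge w'$. Where $|t-R'|<w'$, the slope of $G'_t$ is at least $1$. So $G'_t$ increases from $0$ to $G'_0=1$, and (G1) holds. Identity (4.6) gives (G3) with the announced marginal.

Where $t-w'/2<R'\le t$, we have $G'_t-G'_{t-\theta}\ge\theta w'/2$. Hence (4.11) gives (G4), with $M^C$ in place of $M$.

Finally, $\bar G_t$ and $s_t$ take values in $[0,1]$ and are $2M$-Lipschitz functions of $R'$. They are constant on each of the regions $\lambda<t-D$ and $\lambda>t+D$. The regularity of $R'$ therefore makes them $M^C2^{-t}$-Lipschitz. By (4.5), so are $e_t/v_t$ and $\tau[s_t]/v_t^2$. By (4.11), so is $\Gamma[s_t,e_t]$. This proves (G2) with $M^C$ in place of $M$. Since $M_p^C\le M_{Cp}$, the lemma follows. □

### 4.4. Proof of Theorem 1

Embed $S$ by Lemma 3. In case (a) use $\Omega=[0,1]^{2q+3}$. In case (b) choose $l_i^0$ so that
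$$\phi(\varepsilon)\le2^{D+2-l_i^0}\ \Rightarrow\ \iota(\varepsilon)\ge C_0i^2.\tag{4.12}$$
This is possible because $D$ is an absolute constant.

(a) *An exact solution.* Start from the family of Lemma 4 and apply Lemma 6 repeatedly. We obtain $p_j$-families with $p_j=C_1^jp_0$, centres $R_j$, widths $w_0=2A$ and $w_{j+1}=2^{-p_j}$, and marginals $\Phi_j$. The hypothesis of Lemma 6 holds at every step because $\sum_jw_j\le D$.

Off the diagonal, the centres converge uniformly to a symmetric function $R\le0$ with
$$|R-\lambda|\le D,\qquad|R-R_j|\le2w_j\quad(j\ge1).$$
The marginals converge to
$$\Phi(t)=E\,\Phi_0\Big(t+\sum_{j\ge1}w_j\xi_j\Big),$$
where the $\xi_j$ are independent copies of $\xi$. The extension of $\Phi_0$ satisfies $\Phi_0'(t)\le CN_{-|t|}\Phi_0(t)$ almost everywhere on $\mathbb R$. Hence $\Phi$ is a $C^1$ increasing bijection from $(-\infty,0]$ onto $(0,1]$, and
$$\Phi'(t)\le CN_t\Phi(t).\tag{4.13}$$
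By (G1), the $j$th family lies between $1_{\{R\le t-3w_j\}}$ and $1_{\{R\le t+3w_j\}}$. Integrating and letting $j\to\infty$ gives
$$\mu\{y:R(x,y)\le t\}=\Phi(t)\qquad(x\in S,\ t\le0).\tag{4.14}$$

Put $g=\phi^{-1}\circ\Phi$, and define $d=g\circ R$ off the diagonal and $d=0$ on it. Then (3.1) holds. Since $|R-\lambda|\le D$, the balls of $d$ define the topology of $S$. Only the triangle inequality remains to be proved.

(b) *A modulus of continuity.* Let $t=\lambda(x,y)$ and $s=\lambda(y,z)=t-u$, with $u\ge1$. For every $j\ge1$,
$$|R(x,z)-R(x,y)|\le4w_j+M_{p_j}(t)2^{-u}.$$
Take the largest $j\ge1$ with $p_j\le u/(2N_s)$. Then $N_{t-p_j}\le N_s$, so $M_{p_j}(t)\le2^{u/2}$. Also $w_j\le2^{-u/(2C_1^2N_s)}$. Therefore
$$|R(x,z)-R(x,y)|\le C2^{-cu/N_s}.\tag{4.15}$$
If there is no such $j$, then $u/N_s\le2p_1$, and (4.15) follows from $|R-\lambda|\le D$.

(c) *The triangle inequality.* By (4.14) and (4.2), $\Phi(t)\le\mu(B(x,2^{t+D}))\le2^{t+D+2}$. Together with (4.12) in case (b), this shows that in both cases $\iota(g(t))\ge C_0N_t^2/9$. By (4.13),
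$$0\le(\log g)'(t)\le\eta/N_t,\qquad\text{where }\eta=C/C_0.\tag{4.16}$$

Take three distinct points, labelled so that
$$s:=R(y,z)\le t:=R(x,y)\le R(x,z).$$
It suffices to prove that $d(x,z)\le d(x,y)+d(y,z)$.

The triangle inequality for $|\cdot|$ and the bound $|R-\lambda|\le D$ give $R(x,z)-t\le C$. When $t-s\ge2D+1$ we can also use (4.15). Thus in all cases $R(x,z)-t\le C2^{-c(t-s)/N_s}$. For $\eta\le1$, (4.16) then yields
$$d(x,z)-d(x,y)\le C\eta\,g(t)\,2^{-c(t-s)/N_s}.\tag{4.17}$$
On the other hand, (4.1) gives $N_s\le CN_u\sqrt{(1-s)/(1-u)}$ for $s\le u\le0$. Hence $\int_s^tdu/N_u\le C(t-s)/N_s$, and (4.16) gives
$$d(y,z)=g(s)\ge g(t)\exp\{-C\eta(t-s)/N_s\}.\tag{4.18}$$
If the absolute constant $C_0$ is large enough, the right side of (4.17) is at most that of (4.18). □

### 4.5. Proof of Theorem 2

Condition (H1) excludes atoms, since $\varphi_\chi(0)=0$.

Conversely, let $\phi$ be positive and $C^1$ to the right of $0$, with $\iota\to\infty$. Choose $\varepsilon_0$ so that $\phi(\varepsilon_0)<1$ and $\iota\ge C_0$ on $(0,\varepsilon_0]$. Continue $\phi$ beyond $\varepsilon_0$ as a power function with exponent $\iota(\varepsilon_0)$, until it reaches $1$. Theorem 1(b) applies. This proves (i) and the direct implication in (iii). Theorem 1(a), with $\phi(\varepsilon)=\varepsilon^\alpha$, proves the existence statements in (ii).

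Now suppose that $\varphi_\chi(\varepsilon)/\phi(\varepsilon)$ has a finite positive limit for every $\chi\in S$, and that (H2) holds. Then $\varphi_\chi(\varepsilon/2)/\varphi_\chi(\varepsilon)\to2^{-\alpha}$. By monotonicity, for any $\beta>\alpha$ the space $S$ is the union of the sets
$$S_j=\{\chi:\varphi_\chi(\varepsilon)\ge\varepsilon^\beta\text{ for all }\varepsilon\le1/j\}.$$
For $\varepsilon\le1/j$, a $3\varepsilon$-separated subset of $S_j$ has at most $\varepsilon^{-\beta}$ points. So each $S_j$, and hence $S$, has Hausdorff dimension at most $\beta$. Szpilrajn's theorem gives $\dim S\le\alpha$, which completes (ii).

Finally, if $\iota$ has a finite limit, then $\phi$ satisfies (H2). It therefore cannot be attained by the uniform law on the Hilbert cube. This completes (iii). □

## 5. Potential extensions

Under (3.1), the probability that $\mathbf X$ is closer to $\chi$ than $\chi'$ is, namely $\phi(d(\chi,\chi'))$, is symmetric in $\chi$ and $\chi'$. This symmetry has exact consequences for the estimate of Section 2.2.

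**Corollary 7.** *Let $d$ be given by Theorem 1. Suppose that $EL(Y)^2<\infty$ and $2\le k\le n$, and that $K$ is bounded, nonnegative, measurable, positive on $[0,1)$ and zero outside $[0,1]$.*

*(i) For every $g\in L^2(\mu)$,*
$$E\big[g(\mathbf X)\{\widehat m(\mathbf X)-m_L(\mathbf X)\}\big]=-\frac12E\sum_{i=1}^nW_i(\mathbf X)\{g(\mathbf X_i)-g(\mathbf X)\}\{m_L(\mathbf X_i)-m_L(\mathbf X)\}.$$
*In particular $E\,\widehat m(\mathbf X)=EL(Y)$. If $\phi(\varepsilon)=\varepsilon^\alpha$, and $m_L$ and $g$ are Lipschitz of orders $b$ and $b'$ for $d$, the left side is $O((k/n)^{(b+b')/\alpha})$.*

*(ii) If $K=1_{[0,1]}$, $k\to\infty$ and $k/n\to0$, then $E\{\widehat m(\mathbf X)-m_L(\mathbf X)\}^2\to0$, with no regularity assumption on $m_L$.*

**Proof.** By (3.1), the distances $d(\mathbf X,\mathbf X_i)$, $i\ge2$, are independent with distribution function $\phi$, and are independent of $(\mathbf X,\mathbf X_1)$. There are almost surely no ties, so the weights are well defined, and
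$$E[W_1(\mathbf X)\mid\mathbf X,\mathbf X_1]=a(d(\mathbf X,\mathbf X_1))$$
for some function $a$. Since the weights sum to one, $n\,a(d(x,y))\,d\mu(x)\,d\mu(y)$ is a symmetric probability measure with both marginals equal to $\mu$.

Symmetrizing $g(x)\{m_L(y)-m_L(x)\}$ under this measure gives the identity in (i). The rate follows because $\phi(H_{n,k}(\mathbf X))$ is distributed as the $k$th order statistic of $n$ uniform variables.

The equality of the marginals also gives $E\sum_iW_i(\mathbf X)h(\mathbf X_i)=Eh(\mathbf X)$ for every measurable $h\ge0$. This is Stone's domination condition with constant one. In (ii) we also have $\max_iW_i(\mathbf X)=1/k\to0$, and $H_{n,k}(\mathbf X)\to0$ in probability. These three conditions imply mean square consistency in any separable metric space (Stone, 1977; see Theorem 1 of Györfi et al. (2026) for this form). □

Part (i) is relevant to two-stage procedures, in which the first-stage bias is integrated against a second function and the two orders of smoothness now add up. Part (ii) should be compared with the inconsistency of kNN for some Gaussian laws under a Hilbert norm (Cérou and Guyader, 2006). For any atomless covariate law, that failure can be removed without altering the topology.

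Two questions remain open. The first is to locate the least admissible index between the bounds $\dim S$ and $C_0(\dim S+1)^2$ of Theorem 2. The second is whether a metric that approximately satisfies (3.1) can be learned at a useful rate from unlabelled curves.

## References

Aldous, D., Blanc, G., Curien, N., 2025. The distance problem on measured metric spaces. Ann. Fac. Sci. Toulouse Math. 34, 1345–1365.

Azaïs, J.-M., Fort, J.-C., 2013. Remark on the finite-dimensional character of certain results of functional statistics. C. R. Math. Acad. Sci. Paris 351, 139–141.

Bongiorno, E.G., Goia, A., 2017. Some insights about the small ball probability factorization for Hilbert random elements. Statist. Sinica 27, 1949–1965.

Cérou, F., Guyader, A., 2006. Nearest neighbor classification in infinite dimension. ESAIM Probab. Stat. 10, 340–355.

Christensen, J.P.R., 1970. On some measures analogous to Haar measure. Math. Scand. 26, 103–106.

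Delaigle, A., Hall, P., 2010. Defining probability density for a distribution of random functions. Ann. Statist. 38, 1171–1193.

Dvoretzky, A., Wald, A., Wolfowitz, J., 1951. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist. 22, 1–21.

Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis. Springer.

Gasser, T., Hall, P., Presnell, B., 1998. Nonparametric estimation of the mode of a distribution of random curves. J. R. Stat. Soc. Ser. B 60, 681–691.

Györfi, L., Pestov, V.G., Walk, H., Weiss, R., 2026. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Hurewicz, W., Wallman, H., 1941. Dimension Theory. Princeton University Press.

Kirchheim, B., Preiss, D., 2002. Uniformly distributed measures in Euclidean spaces. Math. Scand. 90, 152–160.

Kudraszow, N.L., Vieu, P., 2013. Uniform consistency of kNN regressors for functional variables. Statist. Probab. Lett. 83, 1863–1870.

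Luukkainen, J., 1998. Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. J. Korean Math. Soc. 35, 23–76.

Macías, R.A., Segovia, C., 1979. Lipschitz functions on spaces of homogeneous type. Adv. Math. 33, 257–270.

Mas, A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. Electron. J. Stat. 6, 1745–1778.

Nash, J., 1954. $C^1$ isometric imbeddings. Ann. of Math. 60, 383–396.

Niederreiter, H., Philipp, W., 1973. Berry–Esseen bounds and a theorem of Erdős and Turán on uniform distribution mod 1. Duke Math. J. 40, 633–649.

Oxtoby, J.C., Ulam, S.M., 1941. Measure-preserving homeomorphisms and metrical transitivity. Ann. of Math. 42, 874–920.

Stone, C.J., 1977. Consistent nonparametric regression. Ann. Statist. 5, 595–620.

Volberg, A.L., Konyagin, S.V., 1987. On measures with the doubling condition. Izv. Akad. Nauk SSSR Ser. Mat. 51, 666–675.
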